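# A SECOND-ORDER BARRIER FOR FINITE-DIMENSIONAL WASSERSTEIN PROXIMAL DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How closely can a finite-dimensional family of densities follow the unrestricted Wasserstein proximal (JKO) step? We study this question for Shannon entropy plus a potential $V$ on $\mathbb R^d$ with Hessian bounded below. The family is any smooth embedded family with finite energy and Fisher information, and no shape is prescribed. One exact class is evident: when $V$ splits off a quadratic, take Gaussians in those directions and the equilibrium in the others. Our main theorem shows that for polynomial $V$ all other families meet a barrier at second order. On an open dense set of members outside this class, a step of small size $\tau$ lands at distance at least $c\tau^2$ from the family, with $c>0$ depending on the member. Gaussian mixtures with a shared covariance attain this order under quadratic confinement. For real-analytic $V$ we prove the same bound with some finite power of $\tau$. This classifies the exact families for analytic potentials: a target with no Gaussian factor has none except the equilibrium itself. The first proof uses complex zeros of the densities, and the second uses caustics of the optimal map.

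## 1 INTRODUCTION

A Wasserstein proximal step is an optimization over all probability measures, and implementations replace it by an optimization over finitely many parameters. For Gaussians in a quadratic potential nothing is lost. One might hope for the same from a richer family adapted to a non-Gaussian target, or at least for a loss of high order in the step size.

Throughout, $V\in C^\infty(\mathbb R^d)$ satisfies $\nabla^2V\succeq-\kappa I$ for some $\kappa\ge0$, and

$$\mathcal F(\mu)=\int\mu\log\mu+\int V\,d\mu,\qquad \mathsf J_\tau(\nu)=\operatorname*{arg\,min}_{\mu\in\mathcal P_2(\mathbb R^d)}\Big\{\mathcal F(\mu)+\frac1{2\tau}W_2^2(\mu,\nu)\Big\}.\tag{1}$$

The minimizer exists and is unique when $\tau\kappa<1$ (Ambrosio et al., 2008, Theorem 4.1.2). Our question is the following.

> *To what order in $\tau$ can a finite-dimensional family contain its own proximal steps?*

Anonymous (2026) classified the fiberwise exact radial location–scatter families under quadratic confinement. That paper also found the first-order error in dimension one, and showed by an example in $\mathbb R^2$ that first-order tangency does not imply exactness. It leaves open what families of other shapes can achieve, and what happens beyond first order.

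Section 2 defines two defects that bound the error from below. Section 3 proves that for polynomial potentials they vanish together only in the Gaussian situation. Section 4 treats analytic potentials.

**Main contributions.** All results concern the energy (1) and smooth families in the sense of Definition 1.

- **Second order is the limit for polynomial potentials.** Outside an explicit Gaussian class $\mathcal G_V$, the error at generic members is at least of order $\tau^2$, whatever the number of parameters (Theorem 1).
- **The exponent is sharp.** For quadratic $V$, Gaussian mixtures with a shared covariance have zero first-order defect, and their error is generically of order exactly $\tau^2$ (Proposition 3).
- **Exact families are classified for all analytic potentials.** Outside $\mathcal G_V$, the error is generically bounded below by a finite power of $\tau$ (Theorem 2). Hence every exact family lies in $\mathcal G_V$ (Corollary 1).

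**Relation to prior work.** The scheme (1) is due to Jordan et al. (1998). Closure is known for Gaussians (Halder and Georgiou, 2017) and, for power entropies, for Barenblatt profiles (Carlen and Craig, 2013). Lambert et al. (2022), Brigo and Pistone (2016) and Kim et al. (2026) study projections or reductions of continuous flows. The closest converse is that of Anonymous (2026), which allows general internal energies but fixes the form of the family and the potential. We fix the entropy and free the other two. Nonexistence theorems for finite-dimensional filters have a similar aim (Chaleyat-Maurel and Michel, 1984).

The second-order term of the JKO step was identified by Halmos and Hanin (2025). It is the quantum drift-diffusion field, which comes from the Fisher information (Gianazza et al., 2009). Deducing Gaussianity from the absence of complex zeros goes back to Cramér (1936) and Hudson (1974). What is new here is that approximation accuracy excludes those zeros.

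## 2 FAMILIES AND THEIR SOLVABILITY DEFECTS

**Definition 1 (Smooth family).** A smooth family is a map $\theta\mapsto q_\theta$ from an open set $\Theta\subset\mathbb R^N$ to probability densities in $\mathcal P_2(\mathbb R^d)$ such that:

1. it is $C^\infty$ into $L^1$, and $\mathcal T_\theta:=\operatorname{span}\{\partial_{\theta_i}q_\theta\}$ has dimension $N$;
2. it is a homeomorphism onto its image for $W_2$;
3. each $q_\theta\in W^{1,1}_{\rm loc}$ has finite energy and finite Fisher information $\int|\nabla u_\theta|^2q_\theta$, where $u_\theta:=\log q_\theta+V$.

Its one-step error is

$$\mathsf e(\theta,\tau):=\inf_{\theta'\in\Theta}W_2(\mathsf J_\tau q_\theta,q_{\theta'}).$$

Every update rule that stays in the family incurs at least this error.

### 2.1 THE EXACT CLASS

Let $E:=\{e\in\mathbb R^d:\partial_eV\text{ is affine}\}$. For $e\in E$, the vector $\nabla^2V(x)e$ does not depend on $x$. Let $G$ be the largest subspace of $E$ invariant under this linear map. Equivalently, $G$ is the largest subspace for which

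$$V(x'+x'')=V_1(x')+V_2(x''),\qquad x'\in G,\ x''\in G^\perp,\qquad \deg V_1\le2 .$$

We call $G$ the *Gaussian factor* of $V$.

**Definition 2 (Gaussian class).** $\mathcal G_V$ is the set of densities in $\mathcal P_2$ proportional to $\gamma(x')e^{-V_2(x'')}$, with $\gamma$ a nondegenerate Gaussian on $G$. We put $\Theta^*:=\{\theta:q_\theta\notin\mathcal G_V\}$.

The set $\Theta^*$ is open, since an $L^1$ limit of Gaussians is Gaussian. For quadratic $V$, the class $\mathcal G_V$ consists of all nondegenerate Gaussians. If $G=\{0\}$, it contains at most the equilibrium.

**Proposition 1 (Exactness).** *If $\tau\kappa<1$, then $\mathsf J_\tau\mathcal G_V\subset\mathcal G_V$.*

### 2.2 TWO DEFECTS

Let $L=\Delta-\nabla V\cdot\nabla$, with formal adjoint $L^*$. For a density $q$ with $u=\log q+V$, define the distributions

$$X(q)=L^*q,\qquad Y(q)=(L^*)^2q-\sum_{i,j}\partial_i\partial_j\big(q\,\partial_iu\,\partial_ju\big).\tag{2}$$

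Here $X$ is the Fokker–Planck field and $Y$ is the quantum drift-diffusion field.

**Definition 3 (Defects).** Call $\zeta\in C_c^\infty$ admissible at $\theta$ if it annihilates $\mathcal T_\theta$ and $\int|\nabla\zeta|^2q_\theta\le1$. Taking suprema over admissible $\zeta$, set

$$\Delta_1(\theta)=\sup_\zeta\,\langle X(q_\theta),\zeta\rangle,\qquad \Delta_2(\theta)=\tfrac12\sup_\zeta\,\langle Y(q_\theta),\zeta\rangle .$$

These take values in $[0,\infty]$. They vanish exactly when $X(q_\theta)$, respectively $Y(q_\theta)$, lies in $\mathcal T_\theta$. The first is a dual form of the solvability defect of Anonymous (2026).

**Proposition 2 (Error floors).** *For every smooth family, $\liminf_{\tau\downarrow0}\mathsf e(\theta,\tau)/\tau\ge\Delta_1(\theta)$. If $\Delta_1=0$ near $\theta$, then $\liminf_{\tau\downarrow0}\mathsf e(\theta,\tau)/\tau^2\ge\Delta_2(\theta)$.*

## 3 MAIN RIGIDITY THEOREM: THE BARRIER AT SECOND ORDER

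For any $V$, the first defect can be removed by letting the family follow trajectories of the Fokker–Planck equation. One might expect to remove the second by adding parameters. This fails.

**Theorem 1 (Second-order barrier).** *Let $V$ be a polynomial with Hessian bounded below, and let $(q_\theta)$ be a smooth family.*

*(a) If $\Delta_1=\Delta_2=0$ on an open set $O\subset\Theta$, then $q_\theta\in\mathcal G_V$ for all $\theta\in O$.*

*(b) For every $\theta$ in an open dense subset of $\Theta^*$,*

$$\liminf_{\tau\downarrow0}\ \tau^{-2}\,\mathsf e(\theta,\tau)>0.\tag{3}$$

**Why second order is rigid.** If $\Delta_1=0$, the linear Fokker–Planck semigroup transports the members and their tangent spaces. In finite dimensions this flow can be run backward for a short time. So all members and tangent vectors are outputs of the semigroup, and they extend to entire functions on $\mathbb C^d$.

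The field $Y(q)$, however, divides by $q$. Any complex zero of $q$ becomes a pole of $Y$ after a short time, which is impossible for a tangent vector. Hence $q$ has no zeros and $\log q$ is a polynomial. Growth estimates then force $\nabla u$ to be affine and $V$ to split. The complete proof is in Appendices A.4–A.6.

**Proposition 3 (Sharpness).** *Let $\deg V\le2$. Consider a smooth family with $\Delta_1\equiv0$, each member of which is a finite mixture of at least two distinct Gaussians sharing a covariance. Then $\mathsf e(\theta,\tau)=O(\tau^2)$ for every $\theta$. Hence $\mathsf e(\theta,\tau)\asymp\tau^2$ on an open dense subset of $\Theta$.*

The hypothesis $\Delta_1\equiv0$ holds when the means and the shared covariance are free parameters, because the Ornstein–Uhlenbeck flow preserves such mixtures.

## 4 ANALYTIC POTENTIALS: NO OTHER FAMILY IS EXACT

For general analytic $V$ the densities need not be entire. A different argument gives a barrier of finite order.

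**Theorem 2 (Finite-order barrier).** *Let $V$ be real-analytic on $\mathbb R^d$ with Hessian bounded below, and let $(q_\theta)$ be a smooth family. For every $\theta$ in an open dense subset of $\Theta^*$, there is an integer $k$ such that $\liminf_{\tau\downarrow0}\tau^{-k}\mathsf e(\theta,\tau)>0$.*

**Corollary 1 (Classification).** *For such $V$, a smooth family that is closed under $\mathsf J_\tau$ for a sequence of step sizes tending to zero is contained in $\mathcal G_V$. If $G=\{0\}$, it consists of the equilibrium alone.*

Indeed, $\mathsf e$ vanishes along the sequence, so Theorem 2 leaves $\Theta^*$ empty.

**Interpretation.** A proximal step is undone by the map $\mathrm{id}+\tau\nabla u$. Accuracy to all orders gives an identity for this map, and the identity continues analytically to all real $\tau$. A nonconstant eigenvalue of $\nabla^2u$ would then create a caustic too singular for the identity to hold. The proof is in Appendix A.7.

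## 5 WHAT THE BARRIERS SAY ABOUT FAMILIAR TARGETS

| Potential | $\mathcal G_V$ | Error at generic members outside $\mathcal G_V$ |
|---|---|---|
| Quadratic, including $V=0$ | All Gaussians | At least $c\tau^2$; attained by mixtures |
| $x^4$, or a double well $(\Vert x\Vert^2-1)^2$ | Equilibrium only | At least $c\tau^2$ |
| Logistic regression with a Gaussian prior and covariates spanning $\mathbb R^d$ | Equilibrium only | At least $c\tau^k$ for some $k$ |

Table 1: **Consequences for three classes of targets.**

For the last row, $\partial_e^2V$ is a constant plus a sum of positive multiples of $(a_i\cdot e)^2$, where $a_i$ are the covariates. The multiples tend to zero along generic rays. So $\partial_e^2V$ is constant only if all $a_i\cdot e$ vanish, and $E=\{0\}$.

Anonymous (2026) observed numerically that a quartic potential drives the step out of the Gaussian family. The second row shows that no other smooth family repairs this. Adding parameters may shrink $c$, but it cannot improve the exponent beyond two.

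## 6 CONCLUSION

For the entropy with a semiconvex analytic potential, exact finite-dimensional solvability comes only from a Gaussian factor of the target. For polynomial potentials the obstruction already appears at second order, where the proximal step first departs from the linear Fokker–Planck flow.

## LIMITATIONS

The bounds concern one step, hold at generic members, and have constants that depend on the member and the family. We do not treat power entropies or potentials that are merely smooth. We do not know whether $k=2$ always suffices in Theorem 2.

## A COMPLETE PROOFS AND TECHNICAL DETAILS

Let $\mathsf P_t$ be the Fokker–Planck semigroup on $L^1$. Its diffusion does not explode, since $x\cdot\nabla V\ge-C(1+|x|^2)$. For $t>0$, $\mathsf P_t$ maps $L^1$ continuously into $C^\infty_{\rm loc}$ and sends probability densities to positive functions. Weak probability solutions of $\partial_tq=L^*q$ are unique, because $1+|x|^2$ is a Lyapunov function (Bogachev et al., 2015, Chapter 9).

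Near any $\theta$, we can choose $\zeta_1,\dots,\zeta_N\in C_c^\infty$ so that the numbers $\langle q_\theta,\zeta_i\rangle$ are smooth coordinates. We call them *moment coordinates*.

### A.1 PROOF OF PROPOSITION 1

Let $\nu=\gamma\otimes\pi_2$ with $\pi_2\propto e^{-V_2}$, and let $\mu_1$ be the $G$-marginal of $\mu=\mathsf J_\tau\nu$. The chain rule for entropy gives $\mathcal F(\mu)\ge\mathcal F(\mu_1\otimes\pi_2)$. Also

$$W_2(\mu,\nu)\ge W_2(\mu_1,\gamma)=W_2(\mu_1\otimes\pi_2,\nu).$$

Now replace $\mu_1$ by the Gaussian with the same mean and covariance, as in Anonymous (2026). This increases neither the energy nor, by the inequality of Gelbrich (1990), the distance to $\gamma$. Uniqueness of the minimizer gives $\mu\in\mathcal G_V$. ∎

### A.2 THREE PRELIMINARY LEMMAS

Let $\nu$ be a member of the family, $u=\log\nu+V$, and $\mu_\tau=\mathsf J_\tau\nu$. We use the following standard facts (Jordan et al., 1998; Ambrosio et al., 2008, Theorems 3.1.6 and 10.4.13). The density $\mu_\tau$ is in $W^{1,1}_{\rm loc}$. With $v_\tau=\nabla\log\mu_\tau+\nabla V$,

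$$\mathrm{id}+\tau v_\tau\ \text{ is the optimal map from $\mu_\tau$ to $\nu$},\qquad \|v_\tau\|_{L^2(\mu_\tau)}\le\frac{\|\nabla u\|_{L^2(\nu)}}{1-\kappa\tau}.\tag{4}$$

**Lemma 1 (Weak expansion).** *For $\zeta\in C_c^\infty$,*

$$\langle\mu_\tau,\zeta\rangle=\big\langle\nu,\ \zeta+\tau L\zeta+\tfrac{\tau^2}2L^2\zeta\big\rangle+\tfrac{\tau^2}2\langle Y(\nu),\zeta\rangle+o(\tau^2).$$

*Proof.* Taylor's formula and $\int\nabla\zeta\cdot v_\tau\,d\mu_\tau=-\langle\mu_\tau,L\zeta\rangle$ give

$$\langle\nu,\zeta\rangle=\langle\mu_\tau,\zeta-\tau L\zeta\rangle+\tau^2\int_0^1(1-s)\int\nabla^2\zeta(x+s\tau v_\tau)(v_\tau,v_\tau)\,d\mu_\tau\,ds .$$

By (4), $\mu_\tau\to\nu$ in $W_2$, so $v_\tau\mu_\tau\to\nu\nabla u$ in distributions. The norm bound in (4) upgrades this to convergence of $(\mathrm{id},v_\tau)_\#\mu_\tau$ to $(\mathrm{id},\nabla u)_\#\nu$ in $\mathcal P_2$ (Ambrosio et al., 2008, Theorem 5.4.4). The last term is therefore $\frac{\tau^2}2\int\nabla^2\zeta(\nabla u,\nabla u)\,d\nu+o(\tau^2)$.

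The same identity applied to $L\zeta$ gives $\langle\mu_\tau,L\zeta\rangle=\langle\nu,L\zeta+\tau L^2\zeta\rangle+o(\tau)$. Substitute this and use (2). ∎

**Lemma 2 (Transport of tangent spaces).** *Suppose $\Delta_1=0$ on an open set $O$. There is a smooth local flow $\varphi_t$ on $O$ such that, for small $t\ge0$,*

$$q_{\varphi_t\theta}=\mathsf P_tq_\theta,\qquad \mathcal T_{\varphi_t\theta}=\mathsf P_t\mathcal T_\theta .$$

*For $\theta\in O$, the density $q_\theta$ and every element of $\mathcal T_\theta$ have the form $\mathsf P_tw$ with $w\in L^1$ and $t>0$ arbitrarily small. The function $q_\theta(x)$ is positive and jointly smooth in $(\theta,x)$. Along the flow,*

$$\partial_tu=\Delta u+|\nabla u|^2-\nabla V\cdot\nabla u.\tag{5}$$

*Proof.* Write $X(q_\theta)=\sum_ia_i(\theta)\partial_{\theta_i}q_\theta$. Testing against the moment coordinates shows that $a$ is smooth. Along its flow, $q_{\varphi_t\theta}$ is a probability solution of the Fokker–Planck equation, so it equals $\mathsf P_tq_\theta$. Differentiating in $\theta$ gives the second identity, since $\varphi_t$ is a local diffeomorphism. The other claims follow from $q_\theta=\mathsf P_tq_{\varphi_{-t}\theta}$. ∎

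**Lemma 3 (Splitting).** *Suppose also that for all $\theta\in O$, the function $u_\theta$ is a polynomial of degree at most two and $\nabla u_\theta$ takes values in $E$. Then $q_\theta\in\mathcal G_V$ for all $\theta\in O$.*

*Proof.* Let $G_0\subset E$ be the span of all vectors $\nabla u_\theta(x)$. It contains $\partial_t\nabla u$ and the range of $\nabla^2u$. The gradient of (5) reads

$$\nabla^2V\,\nabla u=\nabla^2u\,(2\nabla u-\nabla V)-\partial_t\nabla u\ \in G_0 .$$

Hence $G_0\subset G$, and $u_\theta$ depends only on $x'\in G$. So $q_\theta=e^{u_\theta-V_1}e^{-V_2}$, and the first factor is Gaussian because it is integrable. ∎

### A.3 PROOF OF PROPOSITION 2

Put $k=1$ and $\bar\theta_\tau=\theta$ for the first claim. Put $k=2$ and $\bar\theta_\tau=\varphi_\tau\theta$ for the second. Let $Z$ denote $X(q_\theta)$ or $\frac12Y(q_\theta)$ respectively. Lemmas 1 and 2 give

$$\langle\mathsf J_\tau q_\theta-q_{\bar\theta_\tau},\zeta\rangle=\tau^k\langle Z,\zeta\rangle+o(\tau^k).\tag{6}$$

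We may assume that the lower limit is finite. Along a sequence attaining it, choose $\theta_\tau$ with $W_2(\mathsf J_\tau q_\theta,q_{\theta_\tau})\le\mathsf e(\theta,\tau)+\tau^3$. Then $\theta_\tau\to\theta$ by Definition 1. In moment coordinates, (6) gives $|\theta_\tau-\bar\theta_\tau|=O(\tau^k)$.

For admissible $\zeta$, it follows that $\langle q_{\theta_\tau}-q_{\bar\theta_\tau},\zeta\rangle=o(\tau^k)$. So (6) also holds with $\theta_\tau$ in place of $\bar\theta_\tau$. The claim now follows from

$$|\langle\mu-\mu',\zeta\rangle|\le\|\nabla\zeta\|_{L^2(\mu)}W_2(\mu,\mu')+\tfrac12\|\nabla^2\zeta\|_\infty W_2^2(\mu,\mu').\qquad∎$$

### A.4 COMPLEX ZEROS

In Appendices A.4–A.6, $V$ is a polynomial. On $\mathbb C^d$ we use the bilinear product $z\cdot w=\sum z_iw_i$.

**Lemma 4 (Entire extension).** *Let $K=\max(2,2\deg V)$ and $w\in L^1$. For $t>0$, the function $\mathsf P_tw$ extends to an entire function bounded by $\exp(C(1+|z|)^K)$. The constant $C$ is locally uniform in $t$.*

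*Proof.* We adapt the nested-domain method of Morrey and Nirenberg (1957). The function $f=e^{V/2}\mathsf P_tw$ solves

$$\partial_tf-\Delta f=-Uf,\qquad U=\tfrac14|\nabla V|^2-\tfrac12\Delta V .$$

Fix $0<\delta<1$ and $t_1>2\delta$, and let $R\ge1$. On the ball $B_{3R}$ we have $|\partial^\beta U|\le MR^{-|\beta|}$ for all $\beta$, where $M=CR^K$. There $e^{-Mt}|f|$ is a subsolution of the heat equation, and $\|f(t)\|_{L^1(B_{3R})}\le e^{CR^K}$. The parabolic mean value inequality gives $|f|\le e^{CR^K}$ on $[\delta,t_1]\times B_{2R}$.

Set $k_0=R^2/\delta+R\sqrt M\le CR^K$. Fix an integer $k$ and put $\ell=R/(k+k_0)$. Then $k\ell\le R$, $k\ell^2\le\delta$ and $M\ell^2\le1$. For $j\le k$, let

$$b_j=\ell^j\max_{|\alpha|=j}\ \sup\big\{|\partial^\alpha f(t,x)|:\ \delta+j\ell^2\le t\le t_1,\ |x|\le2R-j\ell\big\}.$$

On a backward parabolic cylinder of size $\ell$, the interior gradient estimate bounds $|\nabla g|$ at the top center by $C_d(\ell^{-1}\sup|g|+\ell\sup|\partial_tg-\Delta g|)$. Apply it to $g=\partial^\alpha f$ and use the Leibniz rule:

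$$b_{j+1}\le C_d\Big(b_j+M\ell^2\sum_{i\le j}\binom ji\Big(\frac\ell R\Big)^ib_{j-i}\Big)\le C_d(1+e)\max_{i\le j}b_i .$$

Thus $b_k\le C_1^kb_0$, with $C_1$ depending only on $d$. Since $(k+k_0)^k\le k!\,e^{k+k_0}$,

$$|\partial^\alpha f|\le e^{CR^K}k!\,(eC_1/R)^k\qquad\text{on }[2\delta,t_1]\times B_R,\quad|\alpha|=k .$$

So the Taylor series of $f(t,\cdot)$ at $0$ converges for $\sum|z_i|\le R/(2eC_1)$. It represents $f$ at real points and is bounded by $2e^{CR^K}$. As $R$ is arbitrary, the lemma follows. ∎

**Lemma 5 (A zero becomes non-isotropic).** *Let $h=\mathsf P_tw$, with $t>0$ and $w$ a probability density. If $h$ has a zero in $\mathbb C^d$, then for all small $r>0$ the function $\tilde h=\mathsf P_{r^2}h$ has a zero at which $\nabla\tilde h\cdot\nabla\tilde h\neq0$.*

*Proof.* As in noncharacteristic continuation arguments (Zerner, 1971), we touch the zero set with a surface whose conormal is not isotropic. Let $z_0$ minimize the proper function

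$$\Psi(z)=|\operatorname{Im}z|+(1+|\operatorname{Re}z|^2)^{1/2}$$

over the zeros of $h$. Since $h>0$ on $\mathbb R^d$, we have $\operatorname{Im}z_0\ne0$. Thus $d\Psi(z_0)\xi=\operatorname{Re}(n\cdot\xi)$, where $n=b-i\omega$ with $b,\omega\in\mathbb R^d$ and $|b|<1=|\omega|$. In particular $n\cdot n\ne0$.

Let $p$ be the lowest homogeneous term of $h$ at $z_0$, and let $k\ge1$ be its degree. Then $r^{-k}h(z_0+r\xi)\to p(\xi)$ locally uniformly. By Hurwitz's theorem, each zero $\xi$ of $p$ is a limit of points $\xi_r$ with $h(z_0+r\xi_r)=0$. Minimality gives $\operatorname{Re}(n\cdot\xi)\ge0$. The zeros of $p$ form a complex cone, so they all satisfy $n\cdot\xi=0$. Therefore $p(\xi)=c\,(n\cdot\xi)^k$ with $c\ne0$.

By Lemma 4 and Cauchy's estimates, Taylor's formula

$$\mathsf P_sh=\sum_{j\le k}\frac{s^j}{j!}(L^*)^jh+O(s^{k+1})$$

holds locally uniformly on $\mathbb C^d$. Moreover, $r^{2j-k}\big((L^*)^jh\big)(z_0+r\xi)\to\Delta^jp(\xi)$. Consequently

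$$r^{-k}(\mathsf P_{r^2}h)(z_0+r\xi)\ \longrightarrow\ e^{\Delta}p(\xi)=c\,\sigma^k\,\mathrm{He}_k(n\cdot\xi/\sigma),\qquad\sigma^2=-2\,n\cdot n ,$$

where $\mathrm{He}_k$ is the Hermite polynomial. Its roots are simple. So the limit has a zero at which its gradient is a nonzero multiple of $n$. A second use of Hurwitz's theorem finishes the proof. ∎

### A.5 GROWTH ON THE REAL SPACE

Write $x=(\bar x,y)\in E\times E^\perp$. Let $W(y)$ be $V(0,y)+\frac\kappa2|y|^2$ minus its affine Taylor polynomial at $0$. Then $W$ is convex and $W\ge W(0)=0$. By the definition of $E$, the difference $V-W$ has degree at most two. If $E^\perp=\{0\}$, then $W=0$.

**Lemma 6.** *As $|y|\to\infty$, we have $W(y)/|y|^2\to\infty$ and $|y|=o(|\nabla W|)$. For some $\varepsilon>0$, $W^{1+\varepsilon}\le C(1+|\nabla W|^2)$. Also $\Delta W\le C(1+W)$.*

*Proof.* Suppose $W(s_ne_n)\le Cs_n^2$, with $s_n\to\infty$ and unit vectors $e_n\to e$. Then $0\le W(se_n)\le Cs_n^2$ for $s\in[0,s_n]$. So the coefficient of $s^j$ in this polynomial is $O(s_n^{2-j})$, and $W(se)$ has degree at most two.

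By convexity, $0\le W(y+se)\le\frac12W(2y)+\frac12W(2se)$. Thus $W(y+se)$ has degree at most two in $s$. Its $s^2$ coefficient is a bounded polynomial in $y$, hence a constant. The Hessian at $y+se$ is then $\nabla^2W(y)+s\nabla^2\partial_eW(y)$. This is nonnegative for all real $s$, so $\partial_eW$ is affine. That puts $e$ in $E$, a contradiction.

The function $r\mapsto\min_{|y|=r}W$ is semialgebraic, so it grows like a power $r^\alpha$, and we have shown $\alpha>2$. Together with $|\nabla W|\ge W/|y|$, this proves the two gradient bounds.

Finally, for $|h|\le1$ and $s\in[0,\frac12]$, convexity gives $0\le W(sy+h)\le W(y)+C$. Extrapolating this polynomial in $s$ to $s=1$ gives $W(y+h)\le C(1+W(y))$. Equivalence of norms on polynomials in $h$ then bounds $\Delta W(y)$. ∎

**Lemma 7 (Upper growth).** *For every sufficiently small $t_0>0$, there is $\beta_0$ such that every probability density $w$ satisfies*

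$$\int(\mathsf P_{t_0}w)\,e^{V-\beta_0|x|^2}\,dx<\infty .$$

*Proof.* We use a time-dependent Lyapunov function, as in kernel estimates for Kolmogorov semigroups (Spina, 2008). Put $a=1+|x|^2$. Choose $C_0\ge1$ such that

$$V\le W+C_0a,\qquad\Delta V\le C_0(W+a),$$
$$|\nabla V|^2\ge\tfrac12|\nabla W|^2-C_0a,\qquad|x\cdot\nabla V-y\cdot\nabla W|\le C_0a.$$

Let $C_1=4(C_0+1)$, $C_2=2(1+C_0+eC_1)$ and $t_0\le1/C_2$. Choose an integer $j\ge2$ with $j/(j-1)\le1+\varepsilon$. On $[0,t_0]$ define

$$c(t)=\sin^j\Big(\frac{\pi t}{2t_0}\Big),\qquad\beta(t)=C_1c(t)e^{C_2t},\qquad g=cV-\tfrac12\beta a .$$

Then $\mathcal R:=\partial_tg+Lg+|\nabla g|^2$ satisfies

$$\mathcal R=c'V+c\Delta V-c(1-c)|\nabla V|^2+\beta(1-2c)\,x\cdot\nabla V+\beta^2|x|^2-\beta d-\tfrac12\beta'a .$$

Insert the four inequalities. The resulting coefficient of $a$ is at most $C_0c'+2C_0c+C_0\beta+\beta^2-\frac12\beta'$, which is nonpositive by the choice of constants. Hence

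$$\mathcal R\le(c'+C_0c)W+\beta(1-2c)\,y\cdot\nabla W-\tfrac12c(1-c)|\nabla W|^2.\tag{7}$$

Near $t_0$ we have $c\ge\frac34$ and $c'\le1$, so $\beta(2c-1)\ge c'+C_0c$. Since $y\cdot\nabla W\ge W\ge0$, the right side of (7) is nonpositive there.

On the rest of the interval, $c\le1-\eta$ for some $\eta>0$. Also $\beta\le eC_1c$ and $c'W\le C\,(cW^{j/(j-1)})^{1-1/j}$. By Lemma 6 and Young's inequality, the first two terms of (7) total at most $\frac12\eta c|\nabla W|^2+C$.

Thus $\mathcal R\le C$ throughout. For the diffusion $Z_t$ with generator $L$, the process $e^{g(t,Z_t)-Ct}$ is a positive local supermartingale starting at $1$. Its expectation at $t_0$ is at most $1$. Since $c(t_0)=1$, this is the claim. ∎

### A.6 PROOF OF THEOREM 1

**Step 1: the members have no complex zeros.** Suppose $\Delta_1=\Delta_2=0$ on $O$. By Lemmas 2 and 4, all members and tangent vectors over $O$ are entire. In particular $Y(q)$ is entire for each member $q$. Formula (2) then shows that

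$$F:=\sum_{i,j}\partial_i\partial_j\Big(\frac{\partial_iq\,\partial_jq}{q}\Big)$$

is entire. Expanding the derivatives gives

$$q^3F=2(\nabla q\cdot\nabla q)^2+q\cdot(\text{an entire function}).$$

So $\nabla q\cdot\nabla q=0$ at every zero of every member. The family is locally invariant under $\mathsf P_t$, and Lemma 5 therefore excludes all zeros.

Thus $\log q$ is entire, with real part at most $C(1+|z|)^K$. By the Borel–Carathéodory inequality, every $u_\theta$ is a polynomial of degree at most $K$.

**Step 2: the degree is at most two.** (For $V=0$ this step is classical; see Datta and Polson, 2025.) Choose $u=u_\theta$ of maximal degree $n$ over $\theta\in O$. Then $\partial_tu$ also has degree at most $n$. Suppose $n\ge3$.

Lemmas 2 and 7 give $\int e^{u-\beta_0|x|^2}dx<\infty$. So the top homogeneous part of $u$ is nonpositive, and it is negative somewhere. Let $x_R$ minimize $u$ on the sphere $|x|=R$. Then $u(x_R)\le-cR^n$ for large $R$, and $\nabla u(x_R)=-\sigma x_R$ for some $\sigma$. Euler's identity $x\cdot\nabla u=nu+O(R^{n-1})$ yields $\sigma\ge c'R^{n-2}$. At $x_R$, equation (5) gives

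$$O(R^n)=\partial_tu-\Delta u=\sigma^2R^2+\sigma\,x_R\cdot\nabla V\ge\sigma(\sigma-C)R^2\ge c''R^{2n-2}.$$

This is impossible for $n\ge3$.

**Step 3: the gradient lies in $E$.** Write $\nabla_yu=\Gamma\bar x+Dy+b$, with $D$ symmetric. By (5), $\nabla_yu\cdot\nabla W$ has degree at most two. Its part linear in $\bar x$ shows that $\partial_eW$ is affine for each $e$ in the range of $\Gamma$. Such an $e$ lies in $E\cap E^\perp$, so $\Gamma=0$.

Along solutions of $\dot y=\pm(Dy+b)$, we now have $|\frac d{ds}W|\le C(1+|y|^2)$. If $D\ne0$, some solution has $|y(s)|\asymp e^{\lambda s}$ with $\lambda>0$. Along it $W=O(|y|^2)$, contrary to Lemma 6. If $D=0$ and $b\ne0$, then $W(sb)$ is a nonnegative polynomial of degree at most three. It therefore has degree at most two, which is again contrary to Lemma 6.

So $\nabla_yu=0$, and Lemma 3 proves (a).

**Step 4: proof of (b).** Linear independence of distributions is an open condition, so $O_1=\{\theta\in\Theta^*:\Delta_1>0\}$ is open. On $\Theta^*\setminus\overline{O_1}$, Lemma 2 makes $Y(q_\theta)$ continuous in $\theta$. The subset $O_2$ of $\Theta^*\setminus\overline{O_1}$ where $\Delta_2>0$ is therefore open too. By (a), $O_1\cup O_2$ is dense in $\Theta^*$. Proposition 2 gives (3) on this set. ∎

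### A.7 PROOF OF THEOREM 2

Let $O\subset\Theta$ be open. Suppose that for every $k$, the set where $\liminf\tau^{-k}\mathsf e=0$ is dense in $O$. It suffices to prove that $q_\theta\in\mathcal G_V$ on $O$.

Proposition 2 gives $\Delta_1=0$ on a dense subset of $O$, hence on all of $O$. So Lemma 2 applies. Each $u_\theta$ is real-analytic, since solutions of parabolic equations with analytic coefficients are analytic in space (Friedman, 1958).

**Step 1: an identity to infinite order.** Fix $\theta_0\in O$ and a large ball $\Omega$ centered at $0$, containing the supports of the functions $\zeta_i$. For $(\theta,\tau)$ near $(\theta_0,0)$, the map $T=\mathrm{id}+\tau\nabla u_\theta$ is close to the identity in $C^1(2\Omega)$. Let $n_{\theta,\tau}$ be the density on $\Omega$ of $T_\#(q_\theta|_{2\Omega})$. Define the smooth map $\vartheta(\theta,\tau)$ by $\langle q_\vartheta,\zeta_i\rangle=\langle n_{\theta,\tau},\zeta_i\rangle$, so that $\vartheta(\theta,0)=\theta$. We claim that

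$$n_{\theta,\tau}-q_{\vartheta(\theta,\tau)}\ \text{ vanishes to infinite order at }\tau=0.\tag{8}$$

Fix $j\ge1$ and let $k=2j(d+2)$. For a dense set of $\theta'$ near $\theta_0$, there is a sequence $\tau\downarrow0$ and parameters $\theta_\tau\to\theta'$ such that $\mu=\mathsf J_\tau q_{\theta'}$ satisfies $W_2(\mu,q_{\theta_\tau})\le\tau^k$. Let $S=\nabla\psi$, with $\psi$ convex, be the optimal map from $\mu$ to $q_{\theta'}$.

By (4), $\mu$ is a constant multiple of $\exp((\psi-|x|^2/2)/\tau-V)$ on the interior of the domain of $\psi$, and it vanishes outside that domain. A boundary point would create a jump, which is impossible for $\mu\in W^{1,1}_{\rm loc}$. So the domain is $\mathbb R^d$. The maps $S$ are monotone and bounded in $L^2(\mu)$, and $\mu\to q_{\theta'}>0$. Hence they are locally uniformly bounded.

It follows that $w=\log(\mu/q_{\theta_\tau})$ satisfies $|\nabla w|\le C/\tau$ and $\nabla^2w\succeq-(C/\tau)I$ on compact sets. Testing $\mu-q_{\theta_\tau}$ against a bump of radius $r=\tau^{2j}$ gives

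$$|w|\le C(r/\tau+r^{-d-1}\tau^k)\le C\tau^{2j-1}.$$

Semiconvexity at scale $\tau^j$ then gives $|\nabla w|\le C\tau^{j-1}$. Thus $S$ is within $C\tau^j$ of $\mathrm{id}+\tau\nabla u_{\theta_\tau}$ on $3\Omega$. By monotonicity, $S$ maps no point outside $2\Omega$ into $\Omega$. Therefore

$$\langle n_{\theta_\tau,\tau}-q_{\theta'},\zeta\rangle=O(\tau^j)\qquad\text{for all }\zeta\in C_c^\infty(\Omega).$$

In particular $\vartheta(\theta_\tau,\tau)=\theta'+O(\tau^j)$. Use $(\vartheta,\tau)$ as coordinates in place of $(\theta,\tau)$. At $\vartheta=\theta'$, the smooth function in (8), tested against $\zeta$, is $O(\tau^j)$ along a sequence. Its $\tau$-derivatives of order less than $j$ therefore vanish at $(\theta',0)$. Density of the points $\theta'$ proves (8).

**Step 2: continuation in the step size.** Now set $\theta=\theta_0$, and write

$$q=q_\theta,\quad u=u_\theta,\quad B=\nabla^2u,\quad A=I+\tau B,\quad g_i=\partial_{\theta_i}u,\quad\ell=\log q-\log|\det A| .$$

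Define $w_0,\dots,w_N$ by

$$qw_0=\operatorname{div}\big(qA^{-1}(A^{-1}\nabla\ell+\nabla V\circ T)\big),\qquad qw_i=qg_i-\tau\operatorname{div}(qA^{-1}\nabla g_i).$$

Changing variables by $T$ shows that, for small $\tau$ and on $\frac12\Omega$,

$$w_0=(L^*n/n)\circ T,\qquad w_i=(\partial_{\theta_i}n/n)\circ T .$$

We know that $L^*q_\vartheta\in\mathcal T_\vartheta$ and that $\partial_\theta\vartheta$ is invertible. By (8), the determinant $\det[w_i(x_l,\tau)]_{0\le i,l\le N}$ therefore vanishes to infinite order at $\tau=0$. This holds for any points $x_0,\dots,x_N$, since $\Omega$ is arbitrary.

After multiplication by powers of $\det A(x_l,\tau)$, the determinant is analytic in $\tau\in\mathbb R$. So it vanishes identically. Choose $x_1,\dots,x_N$ with $\det[g_i(x_l)]\ne0$. For $i\ge1$, $w_i$ is rational in $\tau$ and equals $g_i$ at $\tau=0$. By Cramer's rule, for each $\tau$ outside a finite set $\Lambda$ there are constants $c_i$ with $w_0=\sum c_iw_i$. Hence

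$$\operatorname{div}(qA^{-2}\nabla\ell)=\operatorname{div}(A^{-1}b)+c\qquad\text{on }\{\det A\neq0\},\tag{9}$$

where the vector field $b$ and the function $c$ depend on $\tau$ and are smooth on all of $\mathbb R^d$.

**Step 3: poles at a caustic.** On an open dense set, the eigenvalues of $B$ have locally constant multiplicities and are smooth. Suppose one of them, $\lambda$, is not locally constant. Let $m$ be its multiplicity and $P$ its eigenprojection. Pass to an open set $U$ on which $\nabla\lambda\ne0$, $\lambda\ne0$ and $-1/\lambda\notin\Lambda$.

Take $x_0\in U$ and $\tau=-1/\lambda(x_0)$, and put $s=1+\tau\lambda$. Near $x_0$,

$$A^{-1}=s^{-1}P+A',\qquad\det A=s^mJ,$$

with $A'$ and $J$ smooth, $A'P=0$ and $J\neq0$. With $h=q/|J|$ we have $\nabla\ell=\nabla\log h-m\nabla s/s$.

The left side of (9) is $3mq\,|P\nabla s|^2s^{-4}+O(s^{-3})$, and the right side is $O(s^{-2})$. Hence $P\nabla\lambda=0$ at $x_0$. As $x_0$ was arbitrary, this holds throughout $U$.

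The right side of (9) is now $O(s^{-1})$. The coefficient of $s^{-2}$ on the left must therefore vanish:

$$\operatorname{div}(qP\nabla\log h)+mq|\eta|^2=0\quad\text{on }\{s=0\}.\tag{10}$$

Here $\eta\ne0$ is the vector field on $U$ defined by $P\eta=0$ and $(B-\lambda)\eta=-\nabla\lambda$.

**Step 4: the caustic contains pieces of spheres.** The following computation is the classical one for Dupin hypersurfaces (Reckziegel, 1976). Let $e,e'$ be sections of the range of $P$. Differentiating $(B-\lambda)e=0$ along any vector $v$ gives

$$(B-\lambda)\nabla_ve=-D^3u(v,e,\cdot)+(\partial_v\lambda)e.\tag{11}$$

Pairing with $e'$ gives $D^3u(v,e,e')=(\partial_v\lambda)\,e\cdot e'$. Taking $v=e'$ in (11) then shows that $(I-P)\nabla_{e'}e=(e\cdot e')\eta$. So the range of $P$ is integrable, and its leaves are totally umbilical with mean curvature vector $\eta$.

Differentiating $e\cdot\nabla\lambda=0$ and using (11) gives $\nabla^2\lambda\,e=-D^3u(e,\eta,\cdot)$. Differentiating the definition of $\eta$ along $e$ now gives $(B-\lambda)\nabla_e\eta=0$. Thus $\eta$ is parallel in the normal bundle. The leaf through $x_0$ is therefore an open piece of a round $m$-sphere $\mathbb S$ of radius $1/|\eta|$, and $s=0$ on this piece.

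Let $e_i$ be orthonormal eigenvectors for the other eigenvalues $\lambda_i$. By (11), on the leaf,

$$\sum_ie_i\cdot\nabla_{e_i}e=-\sum_i\frac{D^3u(e,e_i,e_i)}{\lambda_i-\lambda}=-\partial_e\log|J| .$$

Hence $\operatorname{div}e=\operatorname{div}_{\mathbb S}e-\partial_e\log|J|$. Applying this to $e=|J|P\nabla h$ turns (10) into

$$\Delta_{\mathbb S}h+m|\eta|^2h=0 .$$

On the leaf, $J=\sigma_{d-m}(A)$, the elementary symmetric function of the eigenvalues. So $f=\sigma_{d-m}(A)/q$ equals $\pm1/h$ there, and $f$ is real-analytic on all of $\mathbb R^d$. It satisfies

$$-f\Delta_{\mathbb S}f+2|\nabla_{\mathbb S}f|^2+m|\eta(x_0)|^2f^2=0$$

on the leaf. By analyticity, it satisfies this equation on the whole sphere $\mathbb S$. At a maximum of $f^2$ on $\mathbb S$ the left side is strictly positive, a contradiction.

All eigenvalues of $B$ are therefore locally constant on a dense open set. It follows that $\operatorname{tr}B$ and $\operatorname{tr}B^2$ are constant. Then $0=\frac12\Delta\operatorname{tr}B^2=|D^3u|^2$. So $u_\theta$ has degree at most two for every $\theta\in O$.

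**Step 5: the potential splits.** The matrix $A$ is now constant in $x$. By (8),

$$(u_\vartheta-V)\circ T=u-V-\log\det A$$

to infinite order at $\tau=0$. Take three derivatives in $x$ and continue analytically in $\tau$:

$$D^3V(Tx)(A\,\cdot,A\,\cdot,A\,\cdot)=D^3V(x)\qquad\text{for all }x\in\mathbb R^d,\ \tau\in\mathbb R.\tag{12}$$

If $Be=\lambda e$ with $\lambda\ne0$, the choice $\tau=-1/\lambda$ gives $D^3V(x)(e,\cdot,\cdot)=0$. Hence the range of $B$ lies in $E$.

Let $b_0$ be the component of $\nabla u(0)$ in $\ker B$. Then (12) reduces to $D^3V(x+\tau b_0)=D^3V(x)$. Consequently

$$\nabla^2V(x+\tau b_0)=\nabla^2V(x)+\tau D^3V(x)(b_0,\cdot,\cdot).$$

This matrix is bounded below for all real $\tau$, so $b_0\in E$. Thus $\nabla u$ takes values in $E$, and Lemma 3 completes the proof. ∎

### A.8 PROOF OF PROPOSITION 3

Let $\nu=q_\theta$, $\rho_t=\mathsf P_t\nu$ and $u_t=\log\rho_t+V$. By Lemma 2, $\rho_\tau$ belongs to the family for small $\tau$. Each $u_t$ is a quadratic plus the logarithm of a sum of exponentials of affine functions, with coefficients smooth in $t$. Hence $\nabla^2u_t$ is bounded, and all derivatives in $(t,x)$ grow at most polynomially, uniformly for small $t$.

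Let $S=(\mathrm{id}+\tau\nabla u_\tau)^{-1}$ and $\mu'=S_\#\nu$. The flow $\dot Z_t=-\nabla u_t(Z_t)$ carries $\nu$ to $\rho_t$. Taylor's formula gives $|S(Z_0)-Z_\tau|\le C\tau^2(1+|Z_0|)^p$ for some $p$. So $W_2(\mu',\rho_\tau)=O(\tau^2)$.

Next consider

$$r:=\log\frac{\mu'}{\rho_\tau}=\log\nu(x+\tau\nabla u_\tau)+\log\det(I+\tau\nabla^2u_\tau)-\log\rho_\tau .$$

This vanishes at $\tau=0$, and so does its first $\tau$-derivative, by (5). Thus $|r|\le C\tau^2(1+|x|)^p$ for some $p$, and

$$\mathrm{KL}(\mu'\,|\,\rho_\tau)\le\int r^2\,d(\rho_\tau+\mu')=O(\tau^4).$$

For any competitor $\mu$ of finite energy, $\mathcal F(\mu)=\int u_\tau\,d\mu+\mathrm{KL}(\mu\,|\,\rho_\tau)$. For small $\tau$, the function $y\mapsto u_\tau(y)+|x-y|^2/(2\tau)$ is $1/(2\tau)$-strongly convex. Its minimizer is $S(x)$; call its minimum $\phi(x)$.

The objective in (1) is therefore at least $\int\phi\,d\nu+W_2^2(\mu,\mu')/(4\tau)$ at $\mu$. At $\mu'$ it is at most $\int\phi\,d\nu+\mathrm{KL}(\mu'\,|\,\rho_\tau)$. Taking $\mu=\mathsf J_\tau\nu$ gives $W_2^2(\mathsf J_\tau\nu,\mu')=O(\tau^5)$.

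Hence $\mathsf e(\theta,\tau)\le W_2(\mathsf J_\tau\nu,\rho_\tau)=O(\tau^2)$. No member is Gaussian, so $\Theta^*=\Theta$, and Theorem 1 supplies the lower bound. ∎
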